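\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}[2]{\operatorname{D}_{\rm KL}(#1\,\Vert\,#2)}
\newcommand{\e}{{\rm e}}

\title{Optimal pairwise bounds on the classification error\\ of Markov chain mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miles and Webber bounded the classification error in a mixture of $k$ Markov chains from below, using the weights $\mu(i)$ and the Kullback--Leibler (KL) divergences $D_{ij}$ between trajectory distributions. Their bound retains one competitor per component. This paper proves a bound that retains all competitors, is never smaller, and can be larger by a factor of order $k$. The paper then shows that the new bound is optimal. No bound with the same additive structure can exceed it by more than a factor of $4$, whatever the weights and divergences. For well-separated components, the best possible bound of any form is $(1+o(1))\sum_{i\ne j}\mu(j)\e^{-D_{ij}}$, and the new bound attains this value. For the minimax error, one scalar equation determines the best possible bound up to universal constants, for every positive divergence matrix. Last, a version based on Neyman--Pearson curves has the exact error exponent for every mixture. It is optimal within a factor of $10$ among additive bounds that use R\'enyi divergences of order at least $1/2$. No result assumes ergodicity or long trajectories.
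\end{abstract}

\section{Introduction}

A Markov chain mixture describes a population of trajectories that follow several different dynamics. A hidden label $Z\in\{1,\dots,k\}$ takes the value $i$ with probability $\mu(i)>0$, where $k\ge2$. Given $Z=i$, the trajectory $\bm Y=(Y_0,\dots,Y_T)$ on a finite state space has the distribution
\[
\PP_i(\alpha_0,\dots,\alpha_T)=\nu_i(\alpha_0)\prod_{t=0}^{T-1}P_i(\alpha_t,\alpha_{t+1}).
\]
The smallest value of $\PP\{\hat Z\ne Z\}$ over estimators with access to $\bm Y$ and the model parameters is the Bayes error $R$.

Write $D_{ij}=\KL{\PP_i}{\PP_j}$. Miles and Webber \cite[Thm.~1]{MW} proved that
\begin{equation}\label{eq:MW}
R\ \ge\ M:=\frac12\sum_{i=1}^k\max_{j\ne i}\frac{\e^{-D_{ij}}}{\mu(i)^{-1}+\mu(j)^{-1}}.
\end{equation}
Their bound is easy to evaluate, and it applies to arbitrary chains at any length $T$. However, it treats a component with a thousand close competitors like a component with one.

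\subsection{Goals and Contributions}

Three questions guide the paper:
\begin{itemize}
\item[(a)] How should the competitors of a component be combined?
\item[(b)] Could another formula with the structure of \eqref{eq:MW} do substantially better?
\item[(c)] What is the most that any argument can deduce from the KL divergences?
\end{itemize}

The answer to (a) uses the Neyman--Pearson curves
\[
f_{ij}(x)=\min\{\EE_j\varphi:\ 0\le\varphi\le1,\ \EE_i\varphi\ge1-x\},\qquad 0\le x\le1,
\]
and the elementary functions
\[
\kappa(x)=(1-x)\,x^{x/(1-x)},\qquad g(d,x)=\kappa(x)\,\e^{-d/(1-x)},
\]
with $\kappa(0)=1$ and $g(d,1)=g(\infty,x)=0$. For $0\le\theta\le1$, define
\begin{align}
B_\theta&=\sum_{i=1}^k\min_{0\le x\le1}\Bigl[\theta\mu(i)x+(1-\theta)\sum_{j\ne i}\mu(j)f_{ij}(x)\Bigr],\label{eq:B}\\
K_\theta&=\sum_{i=1}^k\min_{0\le x\le1}\Bigl[\theta\mu(i)x+(1-\theta)\sum_{j\ne i}\mu(j)g(D_{ij},x)\Bigr].\label{eq:K}
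\end{align}
The quantity $K_\theta$ has exactly the same inputs as $M$.

\begin{theorem}[Error bound with all competitors]\label{thm:bound}
For every Markov chain mixture, every trajectory length, and every $\theta\in[0,1]$,
\[
R\ge B_\theta\ge K_\theta.
\]
Moreover, $K_{1/2}\ge M$ term by term, and $R\le(k-1)B_{1/2}$.
\end{theorem}

Question (b) calls for a definition. Fix $T$ and a nonempty set of orders $\mathcal O\subseteq[1/2,\infty]$. Let $\bm d_{ij}=(\operatorname{D}_\rho(\PP_i\,\Vert\,\PP_j))_{\rho\in\mathcal O}$ collect the corresponding R\'enyi divergences. An \emph{additive bound} is a nonnegative function $F$, of a positive weight and a finite unordered list of pairs of a weight and a divergence vector, with three properties.
\begin{itemize}
\item \emph{Validity.} Every mixture, with any number of components and states, satisfies
\[
R\ge\sum_{i=1}^kF_i,\qquad F_i=F\bigl(\mu(i);\,(\mu(j),\bm d_{ij})_{j\ne i}\bigr).
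\]
\item \emph{Homogeneity.} Multiplying all weights by $c>0$ multiplies $F$ by $c$.
\item \emph{Monotonicity.} Adding a competitor or lowering divergences does not decrease $F$.
\end{itemize}
For example, \eqref{eq:MW} and \eqref{eq:K} are additive bounds with $\mathcal O=\{1\}$.

\begin{theorem}[Optimality among additive bounds]\label{thm:additive}
Let $F$ be an additive bound. In every mixture, $F_i$ is at most $10$ times the $i$th term of $B_{1/2}$. If $\mathcal O=\{1\}$, then $F_i$ is at most $4$ times the $i$th term of $K_{1/2}$.
\end{theorem}

Question (c) places no restriction on the form of the bound. Fix $T\ge1$ and an array $\bm D=(D_{ij})_{i\ne j}$ with entries in $(0,\infty)$. Let $E(\bm\mu,\bm D)$ be the infimum of $R$ over finite-state mixtures with weights $\bm\mu$ and divergences exactly $\bm D$. This is the largest lower bound that can be written as a function of $\bm\mu$ and $\bm D$. Let $E_{\max}(\bm D)$ be the corresponding infimum of the minimax error $\min_{\hat Z}\max_j\PP_j\{\hat Z\ne j\}$. Set
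\[
S_i=\sum_{j\ne i}\mu(j)\e^{-D_{ij}},\qquad S=\sum_{i=1}^kS_i,\qquad
c(x)=\max_{j}\sum_{i\ne j}\e^{-D_{ij}/(1-x)}.
\]

\begin{theorem}[Optimality among all KL bounds]\label{thm:all}\leavevmode
\begin{itemize}
\item[(i)] Let $\eta=\max_i\frac{S_i}{\mu(i)}\log\frac{\e}{S_i}$. If $c(0)\le1$, then
\[
(1-4\sqrt\eta)\,S\ \le\ \max_\theta K_\theta\ \le\ E(\bm\mu,\bm D)\ \le\ S.
\]
Only the last inequality requires $c(0)\le1$.
\item[(ii)] Suppose $\bm\mu$ is uniform and all rows and columns of $\bm D$ contain the same multiset of entries. Then $K_{1/2}\le E(\bm\mu,\bm D)\le4K_{1/2}$.
\item[(iii)] For every $\bm D$, the equation $x=c(x)$ has a unique root $x_*\in(0,1)$, and
\[
x_*/3\le E_{\max}(\bm D)\le2x_*.
\]
\item[(iv)] Let $\Gamma(L)$ be the largest constant such that
\[
R\ge\Gamma(L)\sum_{i=1}^k\min\{\mu(i),S_i\}
\]
for every mixture whose weights are at least $\e^{-L}$. Then $\Gamma(L)=(1+o(1))(\log L)/L$ as $L\to\infty$.
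\end{itemize}
\end{theorem}

For fixed weights, part (i) gives $E(\bm\mu,\bm D)\sim S$ as $\min_{i\ne j}D_{ij}\to\infty$. In this limit, \eqref{eq:MW} improves in three places. The maximum becomes a sum, the weight $(\mu(i)^{-1}+\mu(j)^{-1})^{-1}$ becomes $\mu(j)$, and the prefactor $1/2$ becomes $1$. No further improvement is possible at leading order. Part (iv) gives the cost of using the plain sum without any separation. For equal weights, the sharp constant is asymptotic to $\log\log k/\log k$.

\subsection{Plan for the Paper}

Earlier bounds are compared in Sec.~\ref{sec:history}. The three theorems are proved in Secs.~\ref{sec:bound}, \ref{sec:additive}, and \ref{sec:all}. Worked examples appear in Sec.~\ref{sec:examples}, and the remaining questions appear in Sec.~\ref{sec:conclusion}.

\subsection{Notation}

Logarithms are natural, $\EE_i$ is expectation under $\PP_i$, and $\delta_\alpha$ is the point mass at $\alpha$. Estimators may be randomized. The R\'enyi divergence is $\operatorname{D}_\rho(P\,\Vert\,Q)=(\rho-1)^{-1}\log\sum P^\rho Q^{1-\rho}$, with limits taken at $\rho=1$ and $\rho=\infty$. Order $1$ is the KL divergence.

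The binary entropy is $h(x)=-x\log x-(1-x)\log(1-x)$. With $z=x/(1-x)$,
\begin{equation}\label{eq:kappa}
\kappa(x)=\e^{-h(x)/(1-x)}=(1-x)(1+1/z)^{-z}.
\end{equation}
Both factors on the right decrease in $x$. Hence $\kappa$ and $g(d,\cdot)$ are nonincreasing.

\section{Background: Comparing Error Bounds}\label{sec:history}

This section discusses bounds based on KL divergences (Sec.~\ref{sec:fano}) and bounds based on binary tests (Sec.~\ref{sec:binary}). It also identifies the ingredients that the proofs borrow.

\subsection{Bounds from KL Divergences}\label{sec:fano}

The factor $\e^{-D_{ij}}$ goes back to the two-point inequality of Bretagnolle and Huber \cite{BH}. The usual tool for many hypotheses is Fano's inequality. Combined with the pairwise entropy estimate of Kolchinsky and Tracey \cite{KT}, it gives
\[
h(R)+R\log(k-1)\ge\sum_i\mu(i)\log\bigl(1+S_i/\mu(i)\bigr).
\]
This inequality already involves all competitors. Yet its right side is at most $S$, so for small $S$ it certifies an error of at most $S/\log(1/S)$. Theorem~\ref{thm:all}(i) removes the logarithm and identifies the constant.

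For the minimax error $\varepsilon$, Birg\'e \cite{Birge} and Gushchin \cite{Gushchin} bounded the KL divergence between Bernoulli distributions with means $1-\varepsilon$ and $\varepsilon/(k-1)$ by the average of any column of $\bm D$. Theorem~\ref{thm:all}(iii) exponentiates the divergences before combining them. The gain can be of order $\log k$, even when the earlier bound is applied to the best subfamily (Sec.~\ref{sec:unequal}).

Gerchinovitz, M\'enard, and Stoltz \cite{GMS} survey these inequalities and derive them by reduction to Bernoulli distributions. The same standard reduction gives $f_{ij}\ge g(D_{ij},\cdot)$ below. The paper also uses a result of Pomatto, Strack, and Tamuz \cite{PST}, who showed that every positive array is an array of KL divergences.

\subsection{Bounds from Binary Tests}\label{sec:binary}

For independent observations, the error exponent is the smallest pairwise Chernoff information \cite{LJ}. Finite-sample comparisons with pairwise errors appear in \cite{SV}, and recently in the quantum setting in \cite{CL}. The proof of $R\le(k-1)B_{1/2}$ uses the classical pairwise upper bound. Vazquez-Vilar and coauthors \cite{VTGM} express $R$ exactly through a binary test against an auxiliary distribution. The bound $B_\theta$ is in the same spirit, but it needs only pairs of components, whereas their optimal auxiliary distribution involves all components jointly.

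For Markov chains, Watanabe and Hayashi \cite{WH} give finite-length estimates for binary tests. Any lower estimate of $f_{ij}$ can be inserted into \eqref{eq:B}. Duan and coauthors \cite{Duan} sum squared Bhattacharyya coefficients over the competitors of one component. Lee and coauthors \cite{Lee} study clustering with unknown ergodic chains, and their lower bound depends on the smallest pairwise divergence.

The proof of Thm.~\ref{thm:bound} is short once these ingredients are available. The main additions of this paper are the form of the bound and the constructions that prove its optimality.

\section{Theory: A Bound with All Competitors}\label{sec:bound}

Errors can be counted by the true label or by the reported label. This section proves Thm.~\ref{thm:bound} by averaging the two counts, and then explains how to evaluate the result.

\begin{proof}[Proof of Thm.~\ref{thm:bound}]
Take an optimal estimator and set $x_i=\PP_i\{\hat Z\ne i\}$. The first count is $R=\sum_i\mu(i)x_i$. The second is
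\[
R=\sum_i\sum_{j\ne i}\mu(j)\PP_j\{\hat Z=i\}\ge\sum_i\sum_{j\ne i}\mu(j)f_{ij}(x_i).
\]
Weight the counts by $\theta$ and $1-\theta$, and minimize over each $x_i$. This gives $R\ge B_\theta$.

Next, fix $x<1$ and a test attaining $w=f_{ij}(x)$. By scaling the test down, assume $\EE_i\varphi=1-x$. Data processing gives
\[
D_{ij}\ge(1-x)\log\frac{1-x}{w}+x\log\frac{x}{1-w}\ge-h(x)+(1-x)\log\frac1w.
\]
By \eqref{eq:kappa}, it follows that
\begin{equation}\label{eq:fg}
f_{ij}(x)\ge g(D_{ij},x).
\end{equation}
This also holds at $x=1$, so $B_\theta\ge K_\theta$.

To compare with $M$, let $w=g(d,x)$ with $0<x<1$. The weighted arithmetic--geometric mean inequality gives
\[
\e^{-d/2}=\Bigl(\sqrt{\tfrac{w}{1-x}}\Bigr)^{1-x}\Bigl(\sqrt{\tfrac1x}\Bigr)^{x}\le\sqrt{(1-x)w}+\sqrt x\le\sqrt w+\sqrt x.
\]
The conclusion also holds at $x=0$ and $x=1$. By Cauchy--Schwarz,
\[
\e^{-D_{ij}}\le\bigl(\mu(i)^{-1}+\mu(j)^{-1}\bigr)\bigl(\mu(i)x+\mu(j)g(D_{ij},x)\bigr).
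\]
Keeping only the best $j$ in each term of \eqref{eq:K} proves $K_{1/2}\ge M$ term by term.

Last, define the pairwise errors
\[
r_{ij}=\sum_{\bm Y}\min\{\mu(i)\PP_i(\bm Y),\mu(j)\PP_j(\bm Y)\}=\min_x\bigl[\mu(i)x+\mu(j)f_{ij}(x)\bigr].
\]
Nonnegative numbers satisfy $\sum_ip_i-\max_ip_i\le\sum_{i<j}\min\{p_i,p_j\}$. Apply this with $p_i=\mu(i)\PP_i(\bm Y)$ and sum over trajectories:
\[
R\le\sum_{i<j}r_{ij}\le\frac{k-1}{2}\sum_i\max_{j\ne i}r_{ij}\le(k-1)B_{1/2}.\qedhere
\]
\end{proof}

The factor $k-1$ does not depend on $T$. Thus $B_{1/2}$ and $R$ have the same order of decay as $T\to\infty$, including any polynomial prefactor, even for reducible or periodic chains.

Neither bound requires enumerating trajectories. For $K_\theta$, the chain rule gives
\begin{equation}\label{eq:chain}
D_{ij}=\KL{\bm\nu_i}{\bm\nu_j}+\sum_{t=0}^{T-1}\sum_\alpha\PP_i\{Y_t=\alpha\}\KL{P_i(\alpha,\cdot)}{P_j(\alpha,\cdot)},
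\end{equation}
and $k$ scalar minimizations remain. For $B_\theta$, let $X_{ij}$ be the nonincreasing function on $(0,1)$ whose distribution under Lebesgue measure is that of $\sqrt{\PP_j(\bm Y)/\PP_i(\bm Y)}$ under $\PP_i$. The Neyman--Pearson lemma states that
\begin{equation}\label{eq:NP}
f_{ij}(x)=\int_x^1X_{ij}^2,\qquad\text{and in particular}\qquad\int_0^1X_{ij}^2\le1.
\end{equation}
Round each of the $T+1$ terms of the log likelihood ratio down to a multiple of $\xi/(T+1)$, keeping $-\infty$ as a separate value. A forward recursion over the current state and the rounded sum finds the distribution of that sum. By \eqref{eq:NP}, this yields a value between $\e^{-\xi}B_\theta$ and $B_\theta$. The number of operations is polynomial in $k$, $T$, $1/\xi$, the number of states, and $\log(1/p_{\min})$, where $p_{\min}$ is the smallest positive initial or transition probability.

\section{Optimality: Additive Bounds}\label{sec:additive}

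This section limits the value of an additive bound by building a mixture with many copies of a given component and a small error (Sec.~\ref{sec:replicate}). Two choices of parameters then prove Thm.~\ref{thm:additive} (Sec.~\ref{sec:choose}).

\subsection{Replicating One Component}\label{sec:replicate}

\begin{lemma}\label{lem:replicate}
Fix an additive bound $F$, a mixture, a component $i$, and $\tau\in[0,1]$. For each $j\ne i$, choose $u_j,w_j\ge0$ and an integer $n_j\ge1$ such that $u_j+n_jw_j\le1$ and
\begin{equation}\label{eq:condition}
\operatorname{D}_\rho\bigl((\tau,1-\tau,0)\,\Vert\,(u_j,w_j,1-u_j-w_j)\bigr)\le\operatorname{D}_\rho(\PP_i\,\Vert\,\PP_j)\qquad\text{for all }\rho\in\mathcal O.
\end{equation}
Then
\[
F_i\le\mu(i)\tau+\sum_{j\ne i}\mu(j)\Bigl(w_j+\frac{u_j}{n_j}\Bigr).
\]
In addition, $F_i\le\mu(i)$.
\end{lemma}

\begin{proof}
Any family of distributions on a finite set defines a Markov chain mixture with the same divergences and Bayes error: use them as initial distributions and take identity transition matrices. It therefore suffices to construct distributions.

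Let $N$ be a common multiple of the $n_j$. Create $N$ components called \emph{leaves}. Each leaf puts mass $\tau$ on a shared symbol $*$ and mass $1-\tau$ on a symbol of its own. For each $j\ne i$, divide the leaves into groups of size $n_j$, and create one \emph{hub of type $j$} for each group. The hub puts mass $u_j$ on $*$, mass $w_j$ on the symbol of each leaf in its group, and the remaining mass on a symbol of its own. Give each leaf the weight $\mu(i)/A$ and each hub of type $j$ the weight $\mu(j)/A$, where $A$ normalizes the total to one.

Every leaf has a hub of each type $j$ whose divergences are given by the left side of \eqref{eq:condition}. By homogeneity and monotonicity, the leaf contributes at least $F_i/A$ to the additive bound. The hubs contribute nonnegative amounts. Now consider the estimator that reports the owner of the observed symbol, with any answer at $*$. Validity implies
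\[
\frac{NF_i}{A}\le\frac1A\Bigl[N\mu(i)\tau+\sum_{j\ne i}\frac{N}{n_j}\mu(j)(u_j+n_jw_j)\Bigr].
\]
This is the first claim. For the second, take $\tau=u_j=1$ and $w_j=0$, and let $n_j\to\infty$.
\end{proof}

A scalar inequality converts such estimates into the form \eqref{eq:K}.

\begin{lemma}\label{lem:scalar}
Let $0\le x<1$ and $a,G,V\ge0$. If $V\le a$ and $V\le ax+(1+x)G$, then $V\le2(ax+\kappa(x)G)$.
\end{lemma}

\begin{proof}
The case $x=0$ is immediate. For $x>0$, set $b=\kappa(x)/(1+x)\in[0,1]$. Then
\[
ax+\kappa(x)G=b\bigl[ax+(1+x)G\bigr]+(1-b)xa\ge\bigl[x+b(1-x)\bigr]V.
\]
With $z=x/(1-x)$, the inequality $x+b(1-x)\ge1/2$ is equivalent to
\[
(1+1/z)^{-z}\ge\tfrac12(1-z)(1+2z).
\]
For $z\le1/2$, the left side is at least $3^{-1/2}$, and the right side is at most $9/16<3^{-1/2}$. For $1/2\le z\le1$, the left side is at least $1/2$, and the right side is at most $1/2$. For $z\ge1$, the right side is nonpositive.
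\end{proof}

\subsection{Choosing the Parameters}\label{sec:choose}

\begin{proof}[Proof of Thm.~\ref{thm:additive}]
Both cases use $\lfloor y\rfloor\ge y/2$ for $y\ge1$. Whenever $w_j=0$, let $n_j\to\infty$ in Lemma~\ref{lem:replicate}, so that the $j$th term vanishes.

\emph{KL divergence.} Fix $x<1$ and set $y_j=\e^{-D_{ij}/(1-x)}$. Choose
\[
\tau=u_j=x,\qquad w_j=(1-x)y_j,\qquad n_j=\lfloor1/y_j\rfloor.
\]
Then $u_j+n_jw_j\le1$, and the left side of \eqref{eq:condition} equals $(1-x)\log(1/y_j)=D_{ij}$. Lemma~\ref{lem:replicate} gives
\[
F_i\le\mu(i)x+(1+x)\sum_{j\ne i}\mu(j)y_j
\qquad\text{and}\qquad F_i\le\mu(i).
\]
By Lemma~\ref{lem:scalar},
\[
F_i\le2\Bigl[\mu(i)x+\sum_{j\ne i}\mu(j)g(D_{ij},x)\Bigr].
\]
This also holds at $x=1$. Minimizing over $x$ gives $4$ times the $i$th term of $K_{1/2}$.

\emph{R\'enyi divergences.} It suffices to show that, for all $x\in[0,1]$,
\begin{equation}\label{eq:five}
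F_i\le5\Bigl[\mu(i)x+\sum_{j\ne i}\mu(j)f_{ij}(x)\Bigr].
\end{equation}
For $x\ge1/5$, this follows from $F_i\le\mu(i)$. The right side is continuous by \eqref{eq:NP}, so assume $0<x<1/5$. Choose
\[
\tau=5x,\qquad u_j=\frac1\tau\Bigl(\int_0^\tau X_{ij}\Bigr)^2,\qquad w_j=\int_\tau^1X_{ij}^2,\qquad n_j=\Bigl\lfloor\frac{1-u_j}{w_j}\Bigr\rfloor.
\]
Cauchy--Schwarz gives $u_j+w_j\le\int_0^1X_{ij}^2\le1$. Hence $n_j\ge1$ and $u_j+n_jw_j\le1$.

To check \eqref{eq:condition}, observe that $\exp(-\operatorname{D}_\rho(\PP_i\,\Vert\,\PP_j)/2)$ is the power mean of $X_{ij}$ of order $2(1-\rho)\in[-\infty,1]$. Replace $X_{ij}$ by its averages on $(0,\tau)$ and $(\tau,1)$. By Jensen's inequality, no power mean of order at most $1$ decreases. The first average equals $\sqrt{u_j/\tau}$. The second is at most $\sqrt{w_j/(1-\tau)}$, and raising it to this value does not decrease any power mean. The resulting step function has the distribution of the square root of the likelihood ratio for the pair on the left side of \eqref{eq:condition}. Thus \eqref{eq:condition} holds for all orders at once.

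Let $v=f_{ij}(x)\ge w_j$. It remains to prove $w_j+u_j/n_j\le5v$. If $v\ge1/5$, use $w_j+u_j\le1$. If $v<1/5$, split the integral defining $u_j$ at $x$. Since $\int_0^xX_{ij}^2\le1-v$ and $\int_x^\tau X_{ij}^2\le v$, Cauchy--Schwarz gives
\[
u_j\le\frac{\bigl(\sqrt{x(1-v)}+\sqrt{4xv}\bigr)^2}{5x}=\frac{(\sqrt{1-v}+2\sqrt v)^2}{5}\le\frac{16}{25}.
\]
The last step holds because the expression increases on $0\le v\le1/5$. Consequently,
\[
w_j+\frac{u_j}{n_j}\le w_j\,\frac{1+u_j}{1-u_j}\le\frac{41}{9}\,v\le5v.
\]
Lemma~\ref{lem:replicate} now gives \eqref{eq:five}.
\end{proof}

\section{Optimality: Arbitrary KL Bounds}\label{sec:all}

Replication changes the number of components, so it cannot estimate $E(\bm\mu,\bm D)$. This section constructs mixtures with exactly the prescribed divergences (Sec.~\ref{sec:prescribe}) and compares their errors with Thm.~\ref{thm:bound} (Sec.~\ref{sec:match}).

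\subsection{Chains with Prescribed Divergences}\label{sec:prescribe}

Throughout, $T\ge1$ and the entries of $\bm D$ lie in $(0,\infty)$.

\begin{lemma}\label{lem:realize}
Let $W_1,\dots,W_k$ be distributions on a finite set with $\KL{W_i}{W_j}\le D_{ij}$ for $i\ne j$. Suppose an estimator has error $\varepsilon_j$ under $W_j$. For every $\gamma\in(0,1)$, there are $k$ finite-state chains with a common initial state, strictly positive transition matrices, and trajectory divergences exactly $\bm D$, together with an estimator whose error under chain $j$ is at most $\varepsilon_j+2\gamma$.
\end{lemma}

\begin{proof}
The first step is the result of \cite{PST}, with a proof included for completeness. Let $\mathcal C$ be the set of KL arrays of $k$ strictly positive distributions on a finite set. Taking products adds arrays. Moving a common fraction of the mass to a new symbol scales an array by any factor in $(0,1)$. Thus $\mathcal C$ is a convex cone. Given $i\ne j$, take Bernoulli distributions with mean $p$ for component $i$, mean $\e^{-1/p}$ for component $j$, and mean $p^2$ for all others. As $p\to0$, entry $(i,j)$ tends to $1$ and every other entry tends to $0$. The closure of $\mathcal C$ therefore contains the nonnegative orthant. A convex set in finite dimensions has the same interior as its closure, so $\mathcal C$ contains every positive array.

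Let $W_i'=(1-\gamma)W_i+\gamma U$, where $U$ is uniform. Joint convexity gives $\KL{W_i'}{W_j'}\le(1-\gamma)D_{ij}$. Choose $q\in(0,\gamma)$ so small that
\[
r=(1-q)\bigl(1+(T-1)q\bigr)<1/(1-\gamma).
\]
The array $D_{ij}/r-\KL{W_i'}{W_j'}$ is positive, so it is the KL array of some strictly positive distributions $V_i$. The products $W_i'\otimes V_i$ have KL array $\bm D/r$.

Add a state $0$ to the product alphabet, and start all chains there. From every state, chain $i$ moves to $0$ with probability $q$. Otherwise it moves into the product alphabet, according to $W_i'\otimes V_i$ from state $0$ and uniformly from all other states. The chains differ only in row $0$, which is used $1+(T-1)q$ times in expectation. By \eqref{eq:chain}, their divergences are exactly $\bm D$.

Apply the given estimator to the first coordinate of $Y_1$, with any answer if $Y_1=0$. Its error under chain $j$ is at most $\varepsilon_j+\gamma+q$.
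\end{proof}

\begin{lemma}\label{lem:cover}
Let $0\le x<1$ satisfy $c(x)\le1$. Then $E_{\max}(\bm D)\le x+c(x)$ and
\[
E(\bm\mu,\bm D)\le x+\sum_j\mu(j)\sum_{i\ne j}\e^{-D_{ij}/(1-x)}.
\]
\end{lemma}

\begin{proof}
Set $y_{ij}=\e^{-D_{ij}/(1-x)}$ and $c_j=\sum_{i\ne j}y_{ij}\le1$. Consider the equations
\[
Q_j=(1-c_j)\delta_j+\sum_{i\ne j}y_{ij}Q_i,\qquad j=1,\dots,k,
\]
for distributions on $\{1,\dots,k\}$. The right side maps a product of simplices continuously into itself, so Brouwer's theorem supplies a solution. Since $Q_j\ge y_{ij}Q_i$ pointwise, $\KL{Q_i}{Q_j}\le D_{ij}/(1-x)$.

Add a symbol $*$ and let $W_j=x\delta_*+(1-x)Q_j$. Then $\KL{W_i}{W_j}\le D_{ij}$. Reporting the observed symbol, with any answer at $*$, has error at most $x+c_j$ under $W_j$. Apply Lemma~\ref{lem:realize} and let $\gamma\to0$.
\end{proof}

\subsection{Matching the Lower Bound}\label{sec:match}

\begin{proof}[Proof of Thm.~\ref{thm:all}]
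Let $K_{\theta,i}$ be the $i$th term of \eqref{eq:K}. For $x<1$, Jensen's inequality gives
\[
\sum_{j\ne i}\mu(j)\e^{-D_{ij}/(1-x)}\ge S_i^{1/(1-x)}.
\]
Separate the minimization in \eqref{eq:K} into $x\ge u$ and $x\le u$. For any mixture and any $u\in[0,1)$, this yields
\begin{equation}\label{eq:threshold}
K_{\theta,i}\ge\min\bigl\{\theta\mu(i)u,\ (1-\theta)\kappa(u)S_i^{1/(1-u)}\bigr\}.
\end{equation}

\emph{Part (i).} The middle inequality is Thm.~\ref{thm:bound}, and the last is Lemma~\ref{lem:cover} with $x=0$. The first is trivial unless $\eta<1/16$. In that case, take $\theta=2\sqrt\eta$ and $u=S_i/(\theta\mu(i))$. Then
\[
S_i\le u\le u\log(\e/S_i)\le\sqrt\eta/2\le1/8,
\qquad h(u)\le u\log(\e/u)\le\sqrt\eta/2.
\]
The first entry in \eqref{eq:threshold} equals $S_i$. By \eqref{eq:kappa}, the second equals
\[
(1-\theta)S_i\exp\Bigl(-\frac{h(u)+u\log(1/S_i)}{1-u}\Bigr)
\ge(1-2\sqrt\eta)\,\e^{-8\sqrt\eta/7}S_i\ge(1-4\sqrt\eta)S_i.
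\]
Sum over $i$.

\emph{Part (ii).} The assumptions give $K_{1/2}=\frac12\min_x[x+\kappa(x)c(x)]$, where the bracket equals $1$ at $x=1$. Also $E(\bm\mu,\bm D)\le\min\{1,x+c(x)\}$ for every $x<1$. This follows from Lemma~\ref{lem:cover} if $c(x)\le1$, and it is trivial otherwise. Lemma~\ref{lem:scalar} with $a=1$ and $G=c(x)$ gives the upper bound. The lower bound is Thm.~\ref{thm:bound}.

\emph{Part (iii).} The function $c$ is positive, continuous, and decreasing, and $c(x)\to0$ as $x\to1$. Hence the root exists and is unique. Lemma~\ref{lem:cover} at $x=x_*$ gives the upper bound.

Suppose an estimator has error at most $\varepsilon<x_*/3$ under every component. By \eqref{eq:fg},
\[
\varepsilon\ge\max_j\sum_{i\ne j}\PP_j\{\hat Z=i\}\ge\max_j\sum_{i\ne j}f_{ij}(\varepsilon)\ge\kappa(\varepsilon)c(\varepsilon)\ge\kappa(1/3)\,x_*.
\]
This is a contradiction, because $\kappa(1/3)=2/(3\sqrt3)>1/3$.

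\emph{Part (iv).} For large $L$, define $\theta$ and $v$ by
\[
1-\theta=\frac1{\log L},\qquad\frac{v}{1-v}=\frac{\log L-3\log\log L}{L}.
\]
Fix $i$ with $S_i>0$, let $\sigma=\min\{1,S_i/\mu(i)\}$, and take $u=\sigma v$. For $L\ge1$, the function $\sigma(L-\log\sigma)$ increases on $(0,1]$, so it is at most $L$. Therefore
\[
S_i^{1/(1-u)}\ge\mu(i)\sigma\exp\Bigl(-\frac{v}{1-v}\,\sigma(L-\log\sigma)\Bigr)\ge\mu(i)\sigma\,\frac{(\log L)^3}{L}.
\]
Since $\kappa(u)\ge\kappa(v)\to1$, \eqref{eq:threshold} gives
\[
K_{\theta,i}\ge\mu(i)\sigma\min\Bigl\{\theta v,\ \kappa(v)\frac{(\log L)^2}{L}\Bigr\}=(1-o(1))\frac{\log L}{L}\min\{\mu(i),S_i\}.
\]
The $o(1)$ term depends only on $L$. Summing over $i$ proves the lower bound on $\Gamma(L)$.

For the upper bound, take $k=\lfloor\e^L\rfloor$, equal weights, and $D_{ij}=\log(k-1)$. Then $\sum_i\min\{\mu(i),S_i\}=1$ and $c(x)\le(k-1)^{-x}$. Lemma~\ref{lem:cover} at $x=\log L/\log(k-1)$ gives
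\[
\Gamma(L)\le\frac{\log L}{\log(k-1)}+\frac1L=(1+o(1))\frac{\log L}{L}.\qedhere
\]
\end{proof}

The chains from Lemma~\ref{lem:realize} have positive transition matrices. Assuming ergodicity would therefore not permit a better bound in Thm.~\ref{thm:all}.

\section{Examples}\label{sec:examples}

This section works through three examples. The first compares with \eqref{eq:MW}, the second compares with the Birg\'e--Gushchin bound, and the third shows what pairwise information cannot determine.

\subsection{Noisy Cyclic Walks}

Take equal weights, the state space $\mathbb Z/k\mathbb Z$, and a common initial distribution. Chain $i$ advances by $i$ with probability $a\in(0,1)$ and otherwise jumps to a uniform state. By \eqref{eq:chain}, all divergences equal
\[
D=Ta\log\Bigl(1+\frac{ak}{1-a}\Bigr).
\]
The earlier bound is $M=\e^{-D}/4$. For fixed $a$ and $k$, Thm.~\ref{thm:all}(i) gives $\max_\theta K_\theta\sim(k-1)\e^{-D}$ as $T\to\infty$. The improvement tends to a factor of $4(k-1)$.

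Alternatively, let $k\to\infty$ and tune $a$ so that $D=b\log k$ for a fixed $b\in(0,1)$. Then $M=k^{-b}/4$ tends to zero. In contrast, \eqref{eq:threshold} with any $\theta<1$ and $u<1-b$ shows that $\max_\theta K_\theta\ge1-b-o(1)$. The same formula thus recovers the conclusion of Fano's inequality.

\subsection{Unequal Separations}\label{sec:unequal}

Let $D_{ik}=A+\log i$ for $i<k$, and let all other divergences equal $2A$. For fixed $k$ and $A\to\infty$,
\[
x_*\sim\e^{-A}\sum_{i<k}\frac1i\ge\e^{-A}\log k.
\]
The Birg\'e--Gushchin bound, applied to $m$ competitors with average divergence $\bar D$, certifies at most $m\e^{-\bar D}$. Since $m/(m!)^{1/m}\le\e$, its value on every subfamily is at most $\e^{1-A}$ for large $A$. Theorem~\ref{thm:all}(iii) is larger by a factor of order $\log k$.

\subsection{Mixtures with Identical Pairwise Curves}

Take equal weights and identity transition matrices. In one mixture, the states are unordered pairs of labels, and $\bm\nu_i$ is uniform on the pairs containing $i$. Then $R=1/2$. In another mixture, $\bm\nu_i$ puts mass $1/(k-1)$ on a common state and the rest on a private state. Then $R=1/k$.

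Both mixtures have $f_{ij}(x)=\max\{0,1/(k-1)-x\}$ for all $i\ne j$. No lower bound computed from the weights and these curves can always lie within a factor smaller than $k/2$ of $R$. Hence the factor $k-1$ in Thm.~\ref{thm:bound} has the best possible order.

\section{Conclusion}\label{sec:conclusion}

This paper has strengthened the bound of Miles and Webber by including every competitor of every component. The result is optimal up to a factor of $4$ among additive KL bounds, and it is optimal to leading order among all KL bounds when the components are well separated. The best KL bound on the minimax error is determined up to universal constants for every positive divergence matrix.

Two questions remain open. First, the extremal mixtures use as many states as they need, so a fixed small state space may permit stronger bounds. Second, Lemma~\ref{lem:realize} and data processing identify $E(\bm\mu,\bm D)$ with the value of the convex program
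\[
\min\Bigl\{\sum_i\mu(i)\bigl(1-W_i(i)\bigr):\ \KL{W_i}{W_j}\le D_{ij}\text{ for }i\ne j\Bigr\}
\]
over distributions on $\{1,\dots,k\}$. Theorem~\ref{thm:all} estimates this value explicitly in the separated and symmetric cases. A constant-factor formula for all weights and divergences is not established here.

\begin{thebibliography}{99}

\bibitem{MW} C.~E. Miles and R.~J. Webber. Variational Markov chain mixtures with automatic component selection. arXiv:2406.04653.

\bibitem{BH} J. Bretagnolle and C. Huber. Estimation des densit\'es: risque minimax. \emph{Z. Wahrsch. Verw. Gebiete} 47, 1979.

\bibitem{KT} A. Kolchinsky and B.~D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy} 19, 361, 2017.

\bibitem{Birge} L. Birg\'e. A new lower bound for multiple hypothesis testing. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{Gushchin} A.~A. Gushchin. On Fano's lemma and similar inequalities for the minimax risk. \emph{Theory Probab. Math. Statist.} 67, 2003.

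\bibitem{GMS} S. Gerchinovitz, P. M\'enard, and G. Stoltz. Fano's inequality for random variables. \emph{Statist. Sci.} 35, 178--201, 2020.

\bibitem{PST} L. Pomatto, P. Strack, and O. Tamuz. The cost of information: The case of constant marginal costs. \emph{Amer. Econ. Rev.} 113, 2023. arXiv:1812.04211.

\bibitem{LJ} C.~C. Leang and D.~H. Johnson. On the asymptotics of $M$-hypothesis Bayesian detection. \emph{IEEE Trans. Inform. Theory} 43, 1997.

\bibitem{SV} I. Sason and S. Verd\'u. Arimoto--R\'enyi conditional entropy and Bayesian $M$-ary hypothesis testing. arXiv:1701.01974.

\bibitem{CL} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246.

\bibitem{VTGM} G. Vazquez-Vilar, A. Tauste Campo, A. Guill\'en i F\`abregas, and A. Martinez. Bayesian $M$-ary hypothesis testing: The meta-converse and Verd\'u--Han bounds are tight. arXiv:1411.3292.

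\bibitem{WH} S. Watanabe and M. Hayashi. Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing. arXiv:1401.3801.

\bibitem{Duan} X. Duan, Y. Savas, R. Yan, Z. Xu, and U. Topcu. On the detection of Markov decision processes. arXiv:2112.12338.

\bibitem{Lee} J. Lee, Y. Jedra, A. Prouti\`ere, and S.-Y. Yun. Near-optimal clustering in mixture of Markov chains. \emph{AISTATS}, 2026. arXiv:2506.01324.

\end{thebibliography}
\end{document}
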